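\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\tO}{\widetilde O}
\newcommand{\tl}{\tilde\lambda}
\begin{document}

\title{The Price of Sampling $k$ at a Time:\\ Third-Order Minimax Regret for a Normal Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A normal mean with unknown variance is to be estimated under squared error loss plus a cost $c$ per observation. Hu and Zhuang (2022) collect a proportion $\rho$ of the sample $k$ at a time and the remainder in one batch. Their regret, $c/(2\rho)+o(c)$, does not involve $k$. We ask what grouping costs and which group size is best. For fixed $k$, fixed rational $\rho$ and at least five pilot observations, we find the next term of the regret as $c\to0$. When $\rho=1$ or $\rho\le0.9$, this term is smallest at $k=2$. In particular, sampling in pairs asymptotically beats the purely sequential rule of Robbins. When $1/\rho$ is an integer, we also find the minimax value of this term over all stopping rules and estimators with the same sampling pattern. If the mean is unrestricted and the standard deviation lies in $[\sigma_1,\sigma_2]$, its coefficient is $15/8+V[R]-\pi^2/\log^2(\sigma_2/\sigma_1)$, where $V[R]$ is the variance of the limiting overshoot of a random walk with steps $(3k-\chi^2_k)/2$. The case $\rho=k=1$ gives the third-order minimax regret over all sequential procedures.
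\end{abstract}

\section{Introduction}

The best sample size for estimating a normal mean depends on the variance, so an experimenter who does not know the variance must learn the sample size from the data. Robbins (1959) gave the first stopping rule for this minimum risk point estimation (MRPE) problem. Starr (1966) showed that its risk is asymptotically minimal, and Starr and Woodroofe (1969) showed that its excess risk is at most the cost of a bounded number of observations.

Let $X_1,X_2,\dots$ be i.i.d.\ $N(\mu,\sigma^2)$, with sample means $\bar X_n$ and unbiased sample variances $S_n^2$. Reporting $\hat\mu$ after $N$ observations costs $A(\hat\mu-\mu)^2+cN$, where $A,c>0$ are known. For known $\sigma$ one would take $n^*=\sigma\sqrt{A/c}$ observations, with risk $2cn^*$. The \emph{regret} of a procedure is
\[
\omega=AE_{\mu,\sigma}[(\hat\mu-\mu)^2]+cE_{\mu,\sigma}[N]-2cn^*.
\]
Woodroofe (1977) proved that Robbins's rule has $\omega=c/2+o(c)$. Woodroofe (1985) obtained matching local minimax lower bounds, and Tahir (1989) treated more general losses and estimators in one-parameter families. A minimax formulation is needed, since the regret can be made negative at a chosen value of $\mu$ (Takada, 1992).

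A second line of work reduces the number of sampling operations. Hall (1983) and Mukhopadhyay (1996) stop the sequential phase early and finish with one batch, while Mukhopadhyay and Wang (2020) record several observations at each step. Hu and Zhuang (2022) combine these devices. Their methodology $\mathcal P(\rho,k)$ starts from a pilot sample of size $m$, uses
\begin{equation}\label{HZ}
t=\inf\{n\in G:\ n\ge\rho S_n\sqrt{A/c}\},\qquad N=\lceil t/\rho\rceil,\qquad G=\{m,m+k,m+2k,\dots\},
\end{equation}
and reports $\bar X_N$. Here $0<\rho\le1$ and $m\equiv1\pmod k$, and Robbins's rule is $\mathcal P(1,1)$. With a suitably growing pilot sample, they show that about $\rho n^*/k$ operations are needed and that
\begin{equation}\label{second}
\omega=\frac{c}{2\rho}+o(c).
\end{equation}

According to \eqref{second}, acceleration has a price but grouping appears to be free. We ask what its price is, and which $k$ gives the least risk. The answers lie in the next term, so we study the \emph{third-order regret}
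\begin{equation}\label{Delta}
\Delta=\rho^2n^*\Big(\frac\omega c-\frac1{2\rho}\Big).
\end{equation}
For fixed $k$ and $\rho$, with $m\ge5$ and $c\to0$, we obtain:
\begin{itemize}
\item[(i)] the limit of $\Delta$ for $\mathcal P(\rho,k)$, and for versions with a corrected boundary, when $\rho$ is rational;
\item[(ii)] the best group size for $\mathcal P(\rho,k)$, which is two when $\rho=1$ or $\rho$ is a rational number not exceeding $0.9$;
\item[(iii)] the limiting minimax value of $\Delta$ over all stopping rules and estimators with this sampling pattern, when $1/\rho$ is an integer, $\mu$ is unrestricted and $\sigma$ lies in a compact interval.
\end{itemize}
The main result is (iii). To our knowledge, earlier minimax bounds for this problem have error $o(c)$, even for $\rho=k=1$. The error here is $o(c^{3/2})$.

Refined expansions for the variances and distributions of first passage times were given by Alsmeyer and Irle (1986), Woodroofe and Keener (1987) and Lai and Wang (1994). Mukhopadhyay (1999) went beyond second order for two-stage procedures. Our proof of (i) uses the device of looking backward from a fixed time, as in Woodroofe (1976). The proof of (iii) leads to the generalized parking problem of Woodroofe, Lerche and Keener (1994); see also Keener, Lerche and Woodroofe (1995). The threshold solution of that problem is theirs, although we prove the version that we need. Its combination with a Dirichlet eigenvalue is modeled on the fixed-sample minimax theory of Levit (1980) and Bickel (1981).

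Section 2 introduces the corrected scheme and its constants. Sections 3 and 4 state the expansion and the minimax theorem. Section 5 contains the proofs, and Section 6 closes with some remarks.

\section{The Corrected Sampling Scheme $\mathcal P(\rho,k;\ell)$}

Put $a=\rho\sqrt{A/c}$. A \emph{correction} is a $C^2$ function $\ell:\mathbb R\to\mathbb R$ such that $\ell,\ell',\ell''$ are bounded. The scheme $\mathcal P(\rho,k;\ell)$ is given by
\begin{equation}\label{rule}
t=\inf\{n\in G:\ n-\ell_n\ge aS_n\},\qquad \ell_n=\ell(\log(n/a)),\qquad N=\lceil t/\rho\rceil,
\end{equation}
with $\hat\mu=\bar X_N$. The choice $\ell=0$ returns \eqref{HZ}.

Near the boundary, $n-aS_n$ moves along $G$ like the random walk
\[
\Sigma_j=Y_1+\dots+Y_j,\qquad \Sigma_0=0,\qquad Y_i\ \text{i.i.d.\ as}\ (3k-\chi_k^2)/2.
\]
Its steps have mean $k$ and are at most $3k/2$. Let $D=-\min_{j\ge0}\Sigma_j$, which has an exponentially bounded tail. Let $H$ be the first strict ascending ladder height. The overshoot over a distant level converges in law to a variable $R$ with density $P(H>x)/E[H]$, $x>0$.

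Write $d_k=E[D]$ and $v_k=V[D]$. Spitzer's identity (Feller, 1971, Chapter XVIII) gives
\begin{equation}\label{spitzer}
d_k=\frac12\sum_{j\ge1}\frac{e_1(kj)}j,\qquad v_k=\frac14\sum_{j\ge1}\frac{e_2(kj)}j,\qquad e_i(\nu)=E\big[\{(\chi^2_\nu-3\nu)^+\}^i\big].
\end{equation}
The Wiener--Hopf factorization from the same chapter can be written as
\[
E[e^{i\theta R}]=\frac{E[e^{i\theta Y_1}]-1}{i\theta k}\,E[e^{-i\theta D}].
\]
Since $E[Y_1^2]=k^2+k/2$ and $E[Y_1^3]=k^3+3k^2/2-k$, comparing second cumulants gives $V[R]=k^2/12+k/4-19/48+v_k$. We define
\begin{equation}\label{gamma}
\eta(k)=\frac{k-1}2-d_k,\qquad
\gamma(k)=\frac{15}8+V[R]=\frac{k^2}{12}+\frac k4+\frac{71}{48}+v_k .
\end{equation}
The first is the constant $\eta_1(k)$ of Hu and Zhuang (2022).

The last batch involves rounding. For rational $\rho$, the sequence $\rho\lceil n/\rho\rceil-n$, $n\in G$, is periodic. Let $\beta$ and $\zeta$ be its mean and variance over a period. Both vanish when $1/\rho$ is an integer.

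\section{Third-Order Regret for a Normal Mean}

\begin{theorem}\label{T1}
Fix $A$, an integer $k\ge1$, a rational $\rho\in(0,1]$, a correction $\ell$ and $\kappa\in(0,1)$. Put $s=\log\sigma$. For the scheme $\mathcal P(\rho,k;\ell)$, as $c\to0$,
\begin{equation}\label{expansion}
\Delta=\gamma(k)+\{\ell(s)+\eta(k)+\beta-1\}^2+\ell'(s)+\frac\beta2+\zeta+o(1),
\end{equation}
uniformly in $\mu$, in $\sigma$ in compact subsets of $(0,\infty)$, and in $5\le m\le\kappa\rho n^*$.
\end{theorem}

The theorem covers both a fixed pilot size and the growing pilot sizes of Hu and Zhuang.

\subsection{The best group size}

For their methodology $\mathcal P(\rho,k)$, in which $\ell=0$ and $m\equiv1\pmod k$, it reads
\begin{equation}\label{C}
\frac\omega c=\frac1{2\rho}+\frac{C(\rho,k)+o(1)}{\rho^2n^*},\qquad
C(\rho,k)=\gamma(k)+\{\eta(k)+\beta-1\}^2+\frac\beta2+\zeta .
\end{equation}

\begin{corollary}\label{C1}
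(i) If $\rho=1$, or $\rho$ is rational and $0<\rho\le0.9$, then $C(\rho,2)<C(\rho,k)$ for every $k\ne2$.

(ii) If $1/\rho$ is an integer, then $C(\rho,k)<C(\rho,1)$ exactly when $k=2$ or $k=3$.
\end{corollary}

Thus, for each $\sigma$ and all small $c$, sampling in pairs or triples has strictly smaller risk than Robbins's rule, with about one half or one third of the operations. The square in \eqref{C} explains why. When $\rho=1$, it is best to oversample by one observation on average. Robbins's rule undersamples slightly, and a small group removes much of the shortfall while adding little variability. Table~\ref{tab1} gives values computed from \eqref{spitzer}.

\begin{table}[ht]
\centering\small
\caption{The constants in \eqref{gamma} and \eqref{C}}\label{tab1}
\begin{tabular}{crccc}\hline
$k$&$\eta(k)$&$V[R]$&$\gamma(k)$&$C(1,k)$\\\hline
1&$-0.12$&0.16&2.03&3.28\\
2&0.44&0.57&2.44&2.76\\
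3&0.96&1.18&3.06&3.06\\
4&1.48&1.99&3.86&4.09\\
5&1.99&2.97&4.84&5.82\\\hline
\end{tabular}
\end{table}

\subsection{Comparison with simulated performances}

Table~\ref{tab2} compares \eqref{C} with the simulations in Table 2 of Hu and Zhuang (2022), at $n^*=100$ and $m=21$. They used $10{,}000$ runs, so one expects Monte Carlo errors of roughly $1.5\%$. The third-order term accounts for most of the gap between their figures and $1/(2\rho)$. The difference between $k=1$ and $k=2$ is too small for that experiment to resolve.

\begin{table}[ht]
\centering\small
\caption{$\omega/c$ from \eqref{C}, with the simulated values of Hu and Zhuang in parentheses}\label{tab2}
\begin{tabular}{ccccc}\hline
$\rho$&$1/(2\rho)$&$k=1$&$k=2$&$k=5$\\\hline
1&0.500&0.533 (0.533)&0.528 (0.534)&0.558 (0.562)\\
0.8&0.625&0.670 (0.682)&0.667 (0.663)&0.730 (0.749)\\
0.5&1.000&1.131 (1.143)&1.110 (1.125)&1.233 (1.216)\\\hline
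\end{tabular}
\end{table}

\section{Third-Order Minimax Regret}

Part of $C(\rho,k)$ comes from the particular boundary in \eqref{HZ}. We now determine the part that no procedure can avoid. Suppose that $1/\rho$ is an integer. Let $\mathcal C(\rho,k)$ be the class of procedures consisting of
\begin{itemize}
\item a finite, possibly randomized, stopping time $t$ for $X_1,X_2,\dots$ with values in $G$;
\item the final sample size $N=t/\rho$;
\item any estimator $\hat\mu$ based on $X_1,\dots,X_N$ and the randomization.
\end{itemize}
Procedures may depend on $A$, $c$ and the bounds $\sigma_1,\sigma_2$ below. Neither invariance nor unbiasedness is required. In particular, $\mathcal C(1,1)$ contains every sequential procedure that takes at least $m$ observations.

\begin{theorem}\label{T2}
Fix $A$, integers $k\ge1$ and $1/\rho\ge1$, and numbers $0<\sigma_1<\sigma_2$ and $\kappa\in(0,1)$. Let $5\le m\le\kappa a\sigma_1$. Then
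\begin{equation}\label{minimax}
\lim_{c\to0}\ \inf_{\mathcal C(\rho,k)}\ \sup_{\mu\in\mathbb R,\ \sigma_1\le\sigma\le\sigma_2}\Delta
=\frac{15}8+V[R]-\frac{\pi^2}{\log^2(\sigma_2/\sigma_1)} .
\end{equation}
Schemes of the form $\mathcal P(\rho,k;\ell)$ come arbitrarily close to this value.
\end{theorem}

The group size enters \eqref{minimax} only through the variance of the overshoot, and the prior knowledge of $\sigma$ only through the last term. Letting $\sigma_2/\sigma_1\to\infty$ and using Theorem~\ref{T1} gives the following consequence.

\begin{corollary}\label{C2}
Fix $A$ and integers $k\ge1$, $1/\rho\ge1$ and $m\ge5$. Suppose that a family of procedures in $\mathcal C(\rho,k)$ satisfies $\Delta\le M+o(1)$ as $c\to0$, uniformly in $\mu$ and locally uniformly in $\sigma>0$. Then $M\ge\gamma(k)$. The value $\gamma(k)$ is attained by the constant correction $\ell=1-\eta(k)$.
\end{corollary}

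For $\rho=k=1$ the optimal constant is about $2.03$, against $3.28$ for Robbins's rule. It is attained by stopping once $n\ge S_n\sqrt{A/c}+1+d_1$, where $1+d_1\approx1.12$.

\section{Proofs}

Put $\lambda=a\sigma=\rho n^*$, $L=\log\lambda$ and $f(x)=(x-\lambda)^2/x$. We write $\tO(x)$ for a quantity bounded by $x$ times a fixed power of $L$, and call a quantity \emph{negligible} if it is $O(\lambda^{-p})$ for every $p$. The letter $C$ alone denotes a constant that may change from line to line.

By Helmert's transformation, $Q_n=(n-1)S_n^2/\sigma^2=Z_2^2+\dots+Z_n^2$, with $Z_i$ i.i.d.\ $N(0,1)$. Chernoff's bound states that $P(\chi^2_\nu\le\nu x)$ for $x<1$, and $P(\chi^2_\nu\ge\nu x)$ for $x>1$, are at most $(xe^{1-x})^{\nu/2}$. In particular, over any set of $j\ge5$ for which $0\le y_j\le\min\{1/2,Cj/\lambda\}$,
\begin{equation}\label{early}
\sum_jP(S_j\le\sigma y_j)\le\sum_j(ey_j^2)^2(e/4)^{(j-5)/2}=O(\lambda^{-4}).
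\end{equation}

\subsection{Proof of Theorem \ref{T1}}

The event $\{N=n\}$ is independent of $\bar X_n$. Hence $\rho\omega/c=E[f(\rho N)]$ and
\begin{equation}\label{Df}
\Delta=\lambda\{E[f(\rho N)]-1/2\}.
\end{equation}
Let $I=[\lambda-\sqrt\lambda L,\lambda+\sqrt\lambda L]$ and $C_0=\sup|\ell|$. We have $P(t=j)\le P(S_j/\sigma\le(j+C_0)/\lambda)$. Using \eqref{early} when $j+C_0\le\lambda/2$ and Chernoff's bound otherwise, we get $P(t<\min I)=O(\lambda^{-4})$. Also $P(t>n)\le P(S_n/\sigma>(n-C_0)/\lambda)$ for $n\in G$, so $E[t;t>\max I]$ is negligible. Since $f(x)\le\lambda^2+x$ for $x\ge1$,
\begin{equation}\label{tails}
P(t\notin I)=O(\lambda^{-4}),\qquad E[f(\rho N);t\notin I]=O(\lambda^{-2}).
\end{equation}

\begin{lemma}\label{L1}
Let $F_n(d)=P(aS_n\le n-\ell_n+d)$. Uniformly in $n\in G\cap I$,
\[
P(t\le n)=E[F_n(D)]+\tO(\lambda^{-3/2}).
\]
\end{lemma}

\begin{proof}
For $i=0,k,\dots,n-m$, put
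\[
\Lambda_i=(n-i-\ell_{n-i})S_n/S_{n-i}-(n-\ell_n),\qquad D_n=\max_i\Lambda_i .
\]
Then $\{t\le n\}=\{aS_n\le n-\ell_n+D_n\}$. The variable $D_n$ depends only on the direction of $(Z_2,\dots,Z_n)$, so it is independent of $S_n$. Therefore $P(t\le n)=E[F_n(D_n)]$ exactly.

Let $T_i=(n-1)(Q_n-Q_{n-i})/Q_n$, so that
\begin{equation}\label{ratio}
S_{n-i}^2/S_n^2=1-(T_i-i)/(n-i-1).
\end{equation}
Let $i_0=\lceil L^2\rceil$, which is less than $n-m$ for small $c$. Outside an event of negligible probability, $S_n\le2\sigma$ and $T_i\le1.1\,i$ for all $i_0\le i<n$. Assume these inequalities, and let $i>i_0$ and $j=n-i$. If $\Lambda_i>0$, then
\[
S_j/S_n<(j+C_0)/(n-C_0)\le1-i/(2n).
\]
For $j-1\ge n/5$ this contradicts \eqref{ratio}. For $j-1<n/5$ it forces $S_j\le\sigma y_j$, where $y_j=2(j+C_0)/(n-C_0)$, and \eqref{early} applies. For $i\le i_0$, expanding \eqref{ratio} gives $\Lambda_i=(T_i-3i)/2+\tO(\lambda^{-1})$. Thus, with probability $1-O(\lambda^{-4})$,
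\[
D_n=D_n'+\tO(\lambda^{-1}),\qquad D_n'=\max_{0\le i\le i_0,\ k\mid i}(T_i-3i)/2\le L^2 .
\]

Diaconis and Freedman (1987) show that $i\le\nu-4$ coordinates of a uniform point on the sphere of radius $\sqrt\nu$ in $\mathbb R^\nu$ are within variation distance $2(i+3)/(\nu-i-3)$ of independent standard normals. Hence the law of $D'_n$ is within $\tO(\lambda^{-1})$ of that of $-\min_{jk\le i_0}\Sigma_j$. Outside an event of negligible probability, the latter variable equals $D$ and is at most $L^2$.

Finally, the density of $S_n/\sigma$ is $O(\sqrt n)$. So $F_n$ has Lipschitz constant $O(\lambda^{-1/2})$, and its oscillation on $[0,L^2]$ is $\tO(\lambda^{-1/2})$. Replacing $D_n$ by $D_n'$, and then $D'_n$ by $D$, changes $E[F_n(\cdot)]$ by $\tO(\lambda^{-3/2})$.
\end{proof}

Let $Z$ be standard normal and independent of $D$. Condition on $|Z|\le2L$ and $D\le L^2$, which changes moments negligibly. With $\epsilon=(2\lambda)^{-1/2}$ and $h=\ell(s)-D$, define
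\begin{gather*}
\xi=\lambda(1+u),\qquad u=\epsilon Z+\epsilon^2u_2+\epsilon^3u_3,\\
u_2=2h-\frac{Z^2+2}3,\qquad u_3=\frac{23}{72}Z^3+\Big(\frac{17}9-h+2\ell'(s)\Big)Z .
\end{gather*}

\begin{lemma}\label{L2}
Uniformly in $n\in G\cap I$, we have $P(t\le n)=P(\xi\le n)+\tO(\lambda^{-3/2})$. Moreover,
\begin{align*}
E[f(\xi)]&=\tfrac12+\lambda^{-1}\big\{E[(h-\tfrac32)^2]+\tfrac{71}{48}+\ell'(s)\big\}+\tO(\lambda^{-3/2}),\\
E[f'(\xi)]&=\lambda^{-1}\big(2E[h]-\tfrac52\big)+\tO(\lambda^{-3/2}).
\end{align*}
\end{lemma}

\begin{proof}
The Edgeworth expansion of $\chi^2_\nu$ through order $\nu^{-1}$ has uniform remainder $O(\nu^{-3/2})$ (Feller, 1971, Section XVI.4). Substitution in it gives the Cornish--Fisher formula: for $\nu=n-1$ and $|z|\le2L$,
\[
P\Big(\chi^2_\nu\le\nu+\sqrt{2\nu}\,z+\frac23(z^2-1)+\frac{z^3-7z}{9\sqrt{2\nu}}\Big)=\Phi(z)+\tO(\lambda^{-3/2}).
\]
Take square roots and write $\epsilon_n=(2\nu)^{-1/2}$. Then $P(S_n/\sigma\le q_n(z))=\Phi(z)+\tO(\lambda^{-3/2})$, where
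\[
q_n(z)=1+\epsilon_nz+\epsilon_n^2\frac{z^2-4}6-\epsilon_n^3\frac{z^3+2z}{18}.
\]
Given $D=d$, the variable $\xi$ is increasing in $Z$ and its range covers $I$. Let $z$ be the value of $Z$ at which $\xi=n$. Then
\begin{gather*}
\epsilon_n=\epsilon\big\{1-\tfrac12\epsilon z+\epsilon^2(1-\tfrac12u_2+\tfrac38z^2)\big\}+\tO(\epsilon^4),\\
\ell_n=\ell(s)+\ell'(s)\epsilon z+\tO(\epsilon^2).
\end{gather*}
It follows that both $q_n(z)$ and $(n-\ell_n+d)/\lambda$ equal
\[
1+\epsilon z-\epsilon^2\frac{z^2+2}3+\epsilon^3\Big\{\frac{23}{72}z^3+\Big(\frac{17}9-h\Big)z\Big\}+\tO(\epsilon^4).
\]
The density of $S_n/\sigma$ is $O(\epsilon^{-1})$, so $F_n(d)=\Phi(z)+\tO(\lambda^{-3/2})$. Lemma~\ref{L1} now gives the first claim.

Next, $f(\xi)=\lambda(u^2-u^3+u^4)+\tO(\lambda^{-3/2})$. In $u^2-u^3+u^4$, the coefficient of $\epsilon^2$ is $Z^2$ and that of $\epsilon^3$ is odd in $Z$. The coefficient of $\epsilon^4$ is $u_2^2+2Zu_3-3Z^2u_2+Z^4$. Up to negligible terms, its mean given $D$ is
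\[
\big\{(2h-1)^2+\tfrac29\big\}+\big\{\tfrac{23}{12}+\tfrac{34}9-2h+4\ell'(s)\big\}+(5-6h)+3=(2h-3)^2+\tfrac{71}{12}+4\ell'(s).
\]
Since $\lambda\epsilon^4=1/(4\lambda)$, the formula for $E[f(\xi)]$ follows. The last formula follows from $f'(\xi)=2u-3u^2+\tO(\epsilon^3)$.
\end{proof}

Let $\langle x\rangle$ be the least point of $m+k\mathbb Z$ that is not below $x$, and put $\psi(x)=\rho\lceil\langle x\rangle/\rho\rceil-x$. This function is bounded and periodic. Over a period it has mean $\bar\psi=k/2+\beta$ and variance $k^2/12+\zeta$.

The sequence $f(\rho\lceil n/\rho\rceil)$ has total variation $\tO(1)$ on $G\cap I$, and $P(\langle\xi\rangle\notin I)$ is negligible. Summation by parts, \eqref{tails} and Lemma~\ref{L2} therefore give
\begin{equation}\label{sbp}
\begin{split}
E[f(\rho N)]&=E[f(\xi+\psi(\xi))]+\tO(\lambda^{-3/2})\\
&=E[f(\xi)]+E[f'(\xi)\psi(\xi)]+\lambda^{-1}E[\psi^2(\xi)]+\tO(\lambda^{-3/2}).
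\end{split}
\end{equation}

Given $D$, the variable $\xi$ has a density $p$ on an interval of length $\tO(\lambda^{1/2})$. For $j\le2$ we have $p^{(j)}=\tO(\lambda^{-(j+1)/2})$, with negligible values at the endpoints. Hence $(f'p)''=\tO(\lambda^{-2})$. A bounded periodic function of mean zero has a primitive of the same kind. Integrating by parts twice in the first formula below, and once in the second, we obtain
\begin{gather*}
E[f'(\xi)\psi(\xi)]=\bar\psi E[f'(\xi)]+\tO(\lambda^{-3/2}),\\
E[\psi^2(\xi)]=\bar\psi^2+k^2/12+\zeta+\tO(\lambda^{-1/2}).
\end{gather*}
Inserting these and Lemma~\ref{L2} into \eqref{sbp} and \eqref{Df} yields
\[
\Delta=\big(E[h]+\bar\psi-\tfrac32\big)^2+v_k+\tfrac{71}{48}+\ell'(s)+\tfrac12\bar\psi+\tfrac1{12}k^2+\zeta+\tO(\lambda^{-1/2}).
\]
Up to a negligible term, $E[h]+\bar\psi-3/2=\ell(s)+\eta(k)+\beta-1$. This proves \eqref{expansion}. \qed

\subsection{Proof of Corollary \ref{C1}}

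Let $g_\nu$ be the density of $\chi^2_\nu$, and let $p_\nu=P(\chi^2_\nu>3\nu)$. Integration by parts gives
\[
e_1(\nu)=6\nu g_\nu(3\nu)-2\nu p_\nu,\qquad e_2(\nu)=6\nu p_\nu-2(\nu-1)e_1(\nu).
\]
To four decimals, the first six terms of the series \eqref{spitzer} for $d_1,v_1,d_2,v_2$ sum to $0.1151$, $0.2173$, $0.0633$ and $0.1305$. The inequality $(x^+)^i\le(3i/e)^ie^{x/3}$ gives $e_i(\nu)\le(3i/e)^i(\sqrt3/e)^\nu$, which bounds the remainders. We obtain
\begin{equation}\label{num}
0.115<d_1<0.125,\qquad0.217<v_1<0.238,\qquad d_2<0.064,\qquad v_2<0.132 .
\end{equation}

Write $\rho=q/p$ in lowest terms. Then $\rho\lceil n/\rho\rceil-n=\{(-np)\bmod q\}/p$. For $k=1$, and for $k=2$ with $q$ odd, all residues occur equally often. For $k=2$ with $q$ even, the odd residues do. Let $\beta,\zeta$ denote the values for $k=2$, so that $0\le\beta\le\rho/2$ and $\zeta\le1/12$. The values for $k=1$ are $\beta-x$ and $\zeta+x^2$, where $x=0$ for odd $q$ and $x=1/(2p)$ for even $q$. Thus
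\[
C(\rho,1)-C(\rho,2)=(1+d_1-\beta+x)^2-\tfrac x2+x^2-(\tfrac12+d_2-\beta)^2+v_1-v_2-\tfrac12 .
\]
The right side increases in $x\ge0$. By \eqref{num} it is at least $0.551(1.679-2\beta)-0.415$, which is positive when $2\beta\le0.9$. This covers $\rho\le0.9$, and also $\rho=1$, where $\beta=0$.

On $0\le\beta\le1/2$ we have $(0.564-\beta)^2+\beta/2<0.319$. Hence, for $k\ge3$,
\[
C(\rho,2)-\tfrac{71}{48}<\tfrac56+0.132+0.319+\tfrac1{12}<\tfrac32\le C(\rho,k)-\tfrac{71}{48}.
\]
This proves (i).

If $1/\rho$ is an integer, then $C(\rho,k)-71/48$ equals $4/3+2d_1+d_1^2+v_1<1.84$ for $k=1$. It equals $3/2+d_3^2+v_3$ for $k=3$, and is at least $7/3$ for $k\ge4$. The walk for $k=3$ is the walk for $k=1$ observed at every third step, so $d_3^2+v_3\le d_1^2+v_1$. Since $2d_1>1/6$, these facts and (i) prove (ii). \qed

\subsection{Proof of Theorem \ref{T2}}

Put $s_i=\log\sigma_i$. For $0<\theta<\pi/(s_2-s_1)$, choose a correction with
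\[
\ell(s)=1-\eta(k)-\theta\tan\{\theta(s-(s_1+s_2)/2)\},\qquad s_1\le s\le s_2 .
\]
Theorem~\ref{T1} gives $\Delta\to\gamma(k)-\theta^2$ uniformly. This proves the upper bound in \eqref{minimax}.

For the lower bound, fix a smooth function $\phi$ on $\mathbb R$ that is positive on $(s_1,s_2)$ and zero elsewhere, and let $w=\phi^2$. We use $\lambda$ and $s=\log(\lambda/a)$ interchangeably as the parameter. Let $n_-$ be the largest point of $G$ not above $a\sigma_1$, and $n_+$ the smallest not below $a\sigma_2$. Let $\mathcal T$ be the set of randomized stopping times for the differences $X_i-X_1$ with values in $G\cap[n_-,n_+]$. The first step is an invariance reduction of the kind used by Kiefer (1957).

\begin{lemma}\label{L3}
For a procedure in $\mathcal C(\rho,k)$, let $M$ be the supremum in \eqref{minimax}. Then
\[
M\int w(s)\,ds\ge\inf_{t\in\mathcal T}J(t),\qquad J(t)=\int_0^\infty w(s)E_\lambda[f(t)-\tfrac12]\,d\lambda .
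\]
\end{lemma}

\begin{proof}
Fix $c$, and note that $\rho\omega/c-1/2\le M/\lambda$ for $\sigma_1\le\sigma\le\sigma_2$. Truncate $t$ at $n_0\in G$, reporting the sample mean when truncation occurs. This raises $\omega$ by at most $A\sigma_2^2/n_0$.

Now average over $\mu\sim N(0,K^2)$. For given $\sigma$, the posterior variance of $\mu$ is $\sigma^2/(N+\sigma^2/K^2)$. So the average of $\rho\omega/c$ is at least $E[f(t)]-o(1)$ as $K\to\infty$, uniformly on $[\sigma_1,\sigma_2]$.

Given the errors $X_i-\mu$, the law of $X_1$ is within variation distance $|X_1-\mu|/K$ of $N(0,K^2)$. Take an independent $X_0\sim N(0,K^2)$ and apply the stopping rule to the sequence $X_0+X_i-X_1$. Since $f(t)$ is bounded, this changes $E[f(t)]$ by $o(1)$. The result is a randomized stopping time for the differences.

Replacing it by $\min\{\max(t,n_-),n_+\}$ does not increase $f(t)$ for any $\sigma\in[\sigma_1,\sigma_2]$. Integrate against $w(s)\,d\lambda$, let $K\to\infty$, and then let $n_0\to\infty$.
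\end{proof}

The next two lemmas limit how accurately a stopping rule can hit a target.

\begin{lemma}\label{L4}
There are numbers $V_K\to V[R]$, as $K\to\infty$, such that for $K\ge3k/2$ and $y\le-K$,
\[
E\big[\min\{(y+\Sigma_\nu)^2,K^2\}\big]\ge V_K .
\]
Here $\nu$ is any finite stopping time of a filtration to which the walk is adapted and in which future steps are independent of the past.
\end{lemma}

\begin{proof}
Let $r=E[R]=E[H^2]/(2E[H])$, so that $0<r\le3k/2$. Let $U(y)$ be the expected square of $y+\Sigma_j$ at the first $j\ge0$ for which $y+\Sigma_j\ge-r$. Then $U(y)=y^2$ for $y\ge-r$, and $U(y)\le(3k/2)^2$ for $y<-r$. By the renewal theorem, $U(y)\to V[R]$ as $y\to-\infty$.

Let $0=H_{(0)}<H_{(1)}<\cdots$ be the ladder points of the walk. Since $E[(x+H)^2]-x^2=2E[H](x+r)$, telescoping along them gives
\[
y^2-U(y)=2E[H]\sum_{i\ge0}E[(-y-r-H_{(i)})^+].
\]
So $y^2-U(y)$ is nonnegative and nonincreasing.

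The difference $E[U(y+Y_1)]-U(y)$ vanishes for $y<-r$. At $y=-r$ it equals $E[(H-r)^2]-r^2=0$. For $y\ge-r$ it equals
\[
2ky+E[Y_1^2]-E[(y+Y_1)^2-U(y+Y_1)],
\]
which increases in $y$. Hence $U(y+\Sigma_j)$ is a submartingale.

Let $T$ be the first $j$ with $y+\Sigma_j>K$. Up to time $T$ the submartingale is bounded by $(K+3k/2)^2$, so $E[U(y+\Sigma_{\nu\wedge T})]\ge U(y)$. On $\{\nu<T\}$, the truncated square in the lemma is at least $U(y+\Sigma_\nu)$. On $\{\nu\ge T\}$, its conditional mean at time $T$ is at least $E[\{(K-D)^+\}^2]$, because the greatest subsequent fall below the position at $T$ is distributed as $D$. The lemma therefore holds with
\[
V_K=\frac{E[\{(K-D)^+\}^2]}{(K+3k/2)^2}\,\inf_{y\le-K}U(y).\qedhere
\]
\end{proof}

Define $\tl_n=aS_n\sqrt{(n-1)/(n-4)}$ and $x_n=n-\tl_n$. These statistics do not involve $\sigma$.

\begin{lemma}\label{L5}
Fix $s\in(s_1,s_2)$, $x_*\in\mathbb R$ and $K\ge3k/2$. For any choice of $t=t_c\in\mathcal T$,
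\[
\liminf_{c\to0}E_\lambda\big[\min\{(x_t-x_*)^2,K^2\}\big]\ge V_K .
\]
\end{lemma}

\begin{proof}
With probability tending to one, $|\tl_n-\lambda|\le\sqrt\lambda L$ and $Z_n^2\le L^2$ for all $n_-\le n\le n_+$. On this event, since $\tl_n=\lambda\sqrt{Q_n/(n-4)}$,
\begin{equation}\label{incr}
x_{n+1}-x_n=(3-Z_{n+1}^2)/2+\tO(\lambda^{-1/2})\qquad\text{for }|n-\lambda|\le2\sqrt\lambda L .
\end{equation}
Let $\tau$ be the first $n\in G$ with $n\ge n_-$ and $x_n-x_*\ge-K-2k$. On the same event, $\tau-k$ and $\tau$ lie in the range of \eqref{incr}, so $x_\tau-x_*\le-K$. If also $|x_t-x_*|\le K$, then $t\ge\tau$ and $t$ lies in that range too.

The sequence $\Sigma_j=(3kj-Q_{\tau+kj}+Q_\tau)/2$ is a copy of the walk of Section 2, independent of the past at $\tau$. The variable $\nu=(t-\tau)^+/k$ is a stopping time for the filtration shifted by $\tau$. When $|x_t-x_*|\le K$, \eqref{incr} gives
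\[
x_t=x_\tau+\Sigma_\nu+\nu\,\tO(\lambda^{-1/2}).
\]
Because $\inf_j(\Sigma_j-kj/2)$ is finite almost surely, $\nu$ is bounded in probability on that event. Consequently
\[
\min\{(x_t-x_*)^2,K^2\}\ge\min\{(x_\tau-x_*+\Sigma_\nu)^2,K^2\}-o_P(1).
\]
Apply Lemma~\ref{L4} conditionally on the past at $\tau$.
\end{proof}

We next express $J(t)$ through a quadratic in $x_t$. Let $B=B_n=\{(n-4)/\chi^2_{n-2}\}^{1/2}$ and $b=B-1$, and put
\begin{gather*}
\alpha_2(n,s)=E[w(s+\log B)B^2],\qquad\alpha_1(n,s)=nE[w(s+\log B)Bb],\\
\alpha_0(n,s)=nE[w(s+\log B)(nb^2-\tfrac12)].
\end{gather*}

\begin{lemma}\label{L6}
As $n\to\infty$, uniformly in $s\in\mathbb R$,
\[
\alpha_2\to w,\qquad\alpha_1\to\tfrac14w+\tfrac12w',\qquad\alpha_0\to\tfrac{31}{16}w+\tfrac34w'+\tfrac14w''.
\]
Moreover, $\alpha_2x^2-2\alpha_1x+\alpha_0\ge-C$ for all real $x$ and $s$ and all large $n$.
\end{lemma}

\begin{proof}
We have $E[B^2]=1$ and $E[B^3]=E[B](n-4)/(n-5)$. Stirling's series gives
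\[
E[B]=1-\frac1{4(n-4)}+\frac1{32n^2}+O(n^{-3}).
\]
Also $\sqrt{2n}\,b$ converges to a standard normal variable, with all its moments. Hence
\[
nE[b]\to-\tfrac14,\quad n(nE[b^2]-\tfrac12)\to\tfrac{31}{16},\quad n^2E[b^3]\to\tfrac78,\quad n^2E[b^4]\to\tfrac34 .
\]
The stated limits now follow from the uniform expansion
\[
w(s+\log B)=w(s)+w'(s)(b-b^2/2)+w''(s)b^2/2+O(|b|^3).
\]

For the last claim it suffices to prove $\alpha_1^2\le C\alpha_2$. Let $F=\phi(s+\log B)$ and $\vartheta=\sqrt{\alpha_2}=\|FB\|_2$. Since $|F-\phi(s)|\le C|b|$ and $\|B\|_2=1$, we have $|\vartheta-\phi(s)|\le Cn^{-1/2}$. Thus $\|F-\vartheta\|_4\le Cn^{-1/2}$. By H\"older's inequality,
\[
|\alpha_1|=\big|nE[(F-\vartheta)b\,(F+\vartheta)B]+\vartheta^2nE[Bb]\big|
\le2\vartheta n\|F-\vartheta\|_4\|b\|_4+C\vartheta^2\le C\vartheta .\qedhere
\]
\end{proof}

Take any $t=t_c\in\mathcal T$ and $0<\delta<1$. Let $\tilde s=\log(\tl_t/a)$ and $\mathcal E=\{s_1-\delta\le\tilde s\le s_2+\delta\}$. For $s\in[s_1,s_2]$, the probability of $\mathcal E^c$ is exponentially small. Since $f\ge0$, inserting the indicator of $\mathcal E$ in $J(t)$ increases it by at most $o(1)$.

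On $\{t=n\}$, the likelihood of the observed differences is proportional to
\[
\lambda^{-(n-1)}\exp\{-(n-4)\tl_n^2/(2\lambda^2)\}.
\]
As a function of $\lambda$, this is proportional to the density of $\tl_nB_n$, with $\tl_n$ held fixed. So under the $\sigma$-finite measure $P_\lambda(\cdot)\,d\lambda$, the conditional law of $\lambda$ given the stopped data is that of $\tl_tB_t$. When $\lambda=\tl_tB$ we have $t-\lambda=x_tB-tb$, and hence
\[
f(t)=x_t^2B^2/t-2x_tBb+tb^2.
\]
Fubini's theorem and $d\lambda=\lambda\,ds$ now give
\begin{equation}\label{JPsi}
\begin{gathered}
J(t)\ge\int_{\mathbb R}E_\lambda[\Psi]\,ds-o(1),\\
\Psi=1_{\mathcal E}\,\frac\lambda t\,\big\{\alpha_2(t,\tilde s)x_t^2-2\alpha_1(t,\tilde s)x_t+\alpha_0(t,\tilde s)\big\}.
\end{gathered}
\end{equation}

By Lemma~\ref{L6}, $\Psi\ge-Ce^s1_{\mathcal E}$, with $C$ independent of $\delta$. Chernoff's bound, summed over the $O(a)$ possible values of $t$, shows that the integral of $e^sP_\lambda(\mathcal E)$ outside $[s_1-2\delta,s_2+2\delta]$ tends to zero. Thus the part of the integral in \eqref{JPsi} outside $(s_1,s_2)$ is at least $-C\delta-o(1)$.

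Now fix $s\in(s_1,s_2)$. Then $\tilde s\to s$ in probability. By Lemma~\ref{L6}, the coefficients of the quadratic in $\Psi$ converge in probability to those of $w(s)(x-x_*)^2+g(s)$, where
\[
x_*=\frac14+\frac{\phi'(s)}{\phi(s)},\qquad g=\frac{15}8w-(\phi')^2+\frac12w'+\frac14w''.
\]
We claim that, for each fixed $K$,
\[
\Psi\ge w(s)\min\{(x_t-x_*)^2,K^2\}+g(s)-o_P(1).
\]
Indeed, $w(s)>0$ and $\lambda/t$ is bounded away from zero, so the inequality holds when $|x_t|$ exceeds a large constant. When $|x_t|$ is below that constant, $\lambda/t\to1$ in probability, and it follows from the convergence of the coefficients.

Since $\Psi$ is bounded below, we may take expectations. Lemma~\ref{L5}, followed by $K\to\infty$, gives
\[
\liminf_{c\to0}E_\lambda[\Psi]\ge w(s)V[R]+g(s).
\]
Apply Fatou's lemma on $(s_1,s_2)$ and let $\delta\to0$. The terms in $w'$ and $w''$ integrate to zero, so
\[
\liminf_{c\to0}J(t_c)\ge\gamma(k)\int\phi^2-\int(\phi')^2 .
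\]
By Lemma~\ref{L3}, the lower limit of the minimax value in \eqref{minimax} is at least $\gamma(k)-\int(\phi')^2/\int\phi^2$.

Finally, functions $\phi$ of the chosen kind approximate $\sin\{\pi(s-s_1)/(s_2-s_1)\}$ in $H^1_0(s_1,s_2)$. The quotient can therefore be made arbitrarily close to $\pi^2/(s_2-s_1)^2$. \qed

\section{Concluding Remarks}

For a normal mean, a fixed group size first affects the regret at order $c/n^*$. When $1/\rho$ is an integer, its unavoidable effect is the variance of an overshoot, which grows like $k^2/12$. The advantage of pairs in Corollary~\ref{C1} concerns the customary boundary \eqref{HZ}. Once the boundary is corrected, single observations are best, as they must be, and the price of pairs is $\gamma(2)-\gamma(1)\approx0.41$ in units of $c/(\rho^2n^*)$.

Several cases are not settled here. Theorem~\ref{T1} uses the periodicity of the rounding in the last batch, and so does not cover irrational $\rho$. Theorem~\ref{T2} excludes rounding altogether, since a stopping rule could otherwise prefer the times at which rounding is favorable. The independence used in Lemma~\ref{L1} and the exact conditional law used in \eqref{JPsi} both have counterparts for gamma variables, which makes the negative exponential location problem a natural next case.

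\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alsmeyer, G. and Irle, A. (1986). Asymptotic expansions for the variance of stopping times in nonlinear renewal theory. \emph{Stochastic Process. Appl.} 23, 235--258.
\item Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1301--1309.
\item Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23, 397--423.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\item Hall, P. (1983). Sequential estimation saving sampling operations. \emph{J. Roy. Statist. Soc. B} 45, 219--223.
\item Hu, J. and Zhuang, Y. (2022). A broad and general sequential sampling scheme. arXiv:2207.07283.
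\item Keener, R., Lerche, H. R. and Woodroofe, M. (1995). A nonlinear parking problem. \emph{Sequential Anal.} 14, 247--272.
\item Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. \emph{Ann. Math. Statist.} 28, 573--601.
\item Lai, T. L. and Wang, J. Q. (1994). Asymptotic expansions for the distributions of stopped random walks and first passage times. \emph{Ann. Probab.} 22, 1957--1992.
\item Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25, 552--568.
\item Mukhopadhyay, N. (1996). An alternative formulation of accelerated sequential procedures with applications to parametric and nonparametric estimation. \emph{Sequential Anal.} 15, 253--269.
\item Mukhopadhyay, N. (1999). Higher than second-order approximations via two-stage sampling. \emph{Sankhy\=a A} 61, 254--269.
\item Mukhopadhyay, N. and Wang, Z. (2020). Purely sequential FWCI and MRPE problems for the mean of a normal population by sampling in groups with illustrations using breast cancer data. \emph{Sequential Anal.} 39, 176--213.
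\item Robbins, H. (1959). Sequential estimation of the mean of a normal population. In \emph{Probability and Statistics: The Harald Cram\'er Volume}, 235--245. Almqvist and Wiksell.
\item Starr, N. (1966). On the asymptotic efficiency of a sequential procedure for estimating the mean. \emph{Ann. Math. Statist.} 37, 1173--1185.
\item Starr, N. and Woodroofe, M. (1969). Remarks on sequential point estimation. \emph{Proc. Natl. Acad. Sci. USA} 63, 285--288.
\item Tahir, M. (1989). An asymptotic lower bound for the local minimax regret in sequential point estimation. \emph{Ann. Statist.} 17, 1335--1346.
\item Takada, Y. (1992). A sequential procedure with asymptotically negative regret for estimating a normal mean. \emph{Ann. Statist.} 20, 562--569.
\item Woodroofe, M. (1976). A renewal theorem for curved boundaries and moments of first passage times. \emph{Ann. Probab.} 4, 67--80.
\item Woodroofe, M. (1977). Second order approximations for sequential point and interval estimation. \emph{Ann. Statist.} 5, 984--995.
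\item Woodroofe, M. (1985). Asymptotic local minimaxity in sequential point estimation. \emph{Ann. Statist.} 13, 676--688.
\item Woodroofe, M. and Keener, R. (1987). Asymptotic expansions in boundary crossing problems. \emph{Ann. Probab.} 15, 102--114.
\item Woodroofe, M., Lerche, H. R. and Keener, R. (1994). A generalized parking problem. In \emph{Statistical Decision Theory and Related Topics V}, 523--532. Springer.
\end{list}

\end{document}
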